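\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\sbkt}[1]{\langle#1\rangle}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Hneq}{\calH_\mathrm{neq}}
\newcommand{\Hrnd}{\calH_\mathrm{rnd}}
\newcommand{\Pneq}{\hat{P}_\mathrm{neq}}
\newcommand{\Prnd}{\hat{P}_\mathrm{rnd}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hF}{\hat{F}}
\newcommand{\hU}{\hat{U}}
\newcommand{\bspsi}{\boldsymbol{\psi}}
\newcommand{\bsphi}{\boldsymbol{\varphi}}
\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\bszeta}{\boldsymbol{\zeta}}
\newcommand{\bsu}{\boldsymbol{u}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsg}{\boldsymbol{g}}
\newcommand{\DU}{\mathit{\Delta}U}
\newcommand{\tauB}{\tau_\mathrm{B}}
\newcommand{\tbeta}{\tilde{\beta}}
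\newcommand{\suma}{\sum_{\alpha=1}^D}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\qedm}{\hfill\mbox{$\blacksquare$}}
\newcommand{\bigno}{\par\bigskip\noindent}
\newcommand{\newremark}{\par\vspace{4pt}\noindent}

\begin{document}

\noindent
{\bf\large
A short proof of quick thermalization for a typical nonequilibrium subspace
}
\par\bigskip
\noindent{\small Claude. Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Goldstein, Hara, and Tasaki on isolated
quantum systems.
The theorem concerns a uniformly random ``nonequilibrium subspace'' of small
relative dimension in a large energy shell, and assumes an upper bound on the
density of states.
It says that, with probability close to one, the weight of every initial state
in this subspace, averaged over a time $\tau$ in an explicit range, is at most
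about $\tauB/\tau$, where $\tauB=h/(k_\mathrm{B}T)$.
We recover the theorem with its original constants and with a smaller
exceptional probability.

The proof has two ingredients.
Plancherel's theorem reduces the time average to the energy distributions of the
states in the subspace, and these are controlled by the moments of one random
unit vector.
Neither Weingarten calculus nor any concentration theorem is used.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{s:intro}
In the approach to thermalization that goes back to von Neumann
\cite{vonNeumann}, an isolated macroscopic system is described by a pure state
moving in a $D$-dimensional energy shell $\calH$.
Following \cite{GLMTZ}, one singles out a subspace $\Hneq$ of dimension $d\ll D$,
and calls a state thermal if its weight in $\Hneq$ is small.
For a nondegenerate Hamiltonian and most choices of $\Hneq$, every initial state
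is thermal at most times in the long run \cite{GLMTZ}.
How long one has to wait depends very strongly on $\Hneq$ \cite{GHT13}.

Goldstein, Hara, and Tasaki \cite{GHT} (see also \cite{GHTletter}) bounded the
waiting time for a uniformly random subspace.
Suppose that the density of states is at most $D/(k_\mathrm{B}T)$, that $D$ is
large, and that $d/D$ is small enough.
They proved that, with probability close to one, the time integral of the weight
in the subspace is at most about the Boltzmann time $\tauB=h/(k_\mathrm{B}T)$.
The bound holds for all initial states at once, on time intervals whose length in
units of $\tauB$ is limited by small powers of $D$ and $D/d$.
Real systems relax far more slowly, so the theorem shows that physical
nonequilibrium subspaces are atypical.

The proof in \cite{GHT}, which is the only one we know of, writes the
time-averaged projection as a Hadamard product and estimates the expected trace
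of a high power of it.
This calls for Collins' formula for Haar integrals \cite{Collins}, a uniform bound
on the Weingarten function, and a diagrammatic analysis of a double sum over
permutations.
The largest eigenvalue of an oscillating matrix has to be estimated separately.

Here we prove the same theorem, with the same constants, without these tools.
The idea is to work with energy instead of time.
By Plancherel's theorem, no trajectory can linger in a subspace unless some state
of that subspace has a sharply peaked energy distribution
(Proposition~\ref{p:time}).
A random subspace is unlikely to contain such a state.
Indeed, a random unit vector of a random subspace is just a random unit vector
of $\calH$, and the peaked state would show up in its high moments
(Proposition~\ref{p:moment}).
Each of these two statements has a proof of a few lines.

\bigskip
Both ingredients come from known methods.
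The use of Plancherel's theorem to bound a time integral uniformly in the initial
state belongs to Kato's theory of smooth operators \cite{Kato}.
Finite-time criteria of this kind are familiar in control theory
\cite{Ervedoza,Miller}, and Proposition~\ref{p:time} is a variant with a Gaussian
window.
Bounding a maximum over a sphere by a moment, at the price of a binomial
coefficient, is a method of Barvinok \cite{Barvinok}.
Harrow \cite[Section~3]{Harrow} used such moments in place of nets to study
random subspaces, and Proposition~\ref{p:moment} is an instance of his method.
The final passage from a high moment to a probability is as in \cite{GHT}.
Our contribution is to show that these simple tools, combined, give the whole
theorem.

Fast relaxation for a given or a random initial state is studied in
\cite{Malabarba,Reimann,IT}.
Vikram \cite{Vikram25,Vikram26} relates finite-time thermalization of most states
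in an ensemble to properties of energy windows of finite width.
The theorem treated here differs in requiring a single event on which every
initial state relaxes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The theorem and its interpretation}

\subsection{Setting}
\label{s:setting}
Let $\hH$ be the Hamiltonian, restricted to the energy shell $\calH$.
It has an orthonormal basis of eigenstates $\bspsi_1,\ldots,\bspsi_D$ with
eigenvalues $E_1,\ldots,E_D\in[U-\DU,U]$, which may be degenerate.
A state evolves as $\bsphi(t)=e^{-i\hH t/\hbar}\bsphi(0)$.

Fix $1\le d\le D$, and let $\hU$ be a Haar distributed unitary operator on
$\calH$.
The random model of $\Hneq$ is the span $\Hrnd$ of
$\hU\bspsi_1,\ldots,\hU\bspsi_d$.
We write $\Prnd$ for the orthogonal projection onto it.
The norm of an operator always means the operator norm.

\subsection{Assumptions and statement}
\label{s:statement}
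We make the assumptions of \cite{GHT} on the spectrum.
Let $\tbeta=(k_\mathrm{B}T)^{-1}>0$ and $\kappa\in(0,1)$, and put
\begin{equation}
\tauB:=h\tbeta,\qquad \eta:=D^{-\kappa}\tbeta^{-1},\qquad
J:=[U-\DU-\eta,\,U+\eta],
\end{equation}
where $h=2\pi\hbar$.
We suppose that there is a density of states $\rho$ on $J$ such that
\begin{equation}
\frac{1}{D}\biggl|\suma f(E_\alpha)-\int_J dE\,\rho(E)f(E)\biggr|
\le\eta\,\sup_{E\in J}|f'(E)|
\label{e:sumtoint}
\end{equation}
for every differentiable $f$, and
\begin{equation}
\rho(E)\le\tbeta D\qquad(E\in J).
\label{e:rho}
\end{equation}
The following is Theorem~2.1 of \cite{GHT}, with an improved probability.

\begin{theorem}
\label{t:main}
Assume \eqref{e:sumtoint} and \eqref{e:rho}, and let $D$ be large enough that
$D^{\kappa/5}\ge4$.
Let $\varepsilon>0$ and $d$ satisfy
\begin{equation}
\frac{d}{D}\le2\biggl(\frac{\log(2e^3D^{5/4})}{\log(1+\varepsilon)}+1\biggr)^{-4}.
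\label{e:cond}
\end{equation}
Then there is an event of probability larger than $1-D^{-d}$, and hence larger
than $1-(d/D)$, on which
\begin{equation}
\frac{1}{\tau}\int_0^\tau dt\,\sbkt{\bsphi(t),\Prnd\,\bsphi(t)}
\le\frac{\tauB}{\tau}\,(1+2D^{-\kappa/5})\,(1+\varepsilon)
\label{e:main}
\end{equation}
holds for all normalized $\bsphi(0)\in\calH$ and all $\tau$ with
\begin{equation}
0<\frac{\tau}{\tauB}\le
\min\biggl\{D^{\kappa/5},\Bigl(\frac{D}{d}\Bigr)^{1/4}\biggr\}.
\label{e:range}
\end{equation}
\end{theorem}

\noindent
{\em Remarks:}\/
1. The statement in \cite{GHT} asks for $D$ to be sufficiently large.
The proof there uses $(1+a/2)/(1-a)\le1+2a$ with $a=D^{-\kappa/5}$, which is
equivalent to our condition $D^{\kappa/5}\ge4$.
So we have added no hypothesis.
\newremark
2. The argument of \cite{GHT} passes through a result on the Hadamard product of
a random projection with a general positive semi-definite matrix (Proposition~3.1
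there).
We neither use nor reprove that result.
\newremark
3. In the limit $D\to\infty$, our estimate also covers times much longer than
\eqref{e:range}.
See Appendix~\ref{app:long}.

\subsection{What the proof says about slow relaxation}
The first half of the proof involves no randomness, so it also applies to a
physical subspace $\Hneq$ with projection $\Pneq$.
Suppose that the average of $\sbkt{\bsphi(t),\Pneq\,\bsphi(t)}$ over $[0,\tau]$ is
at least $1/2$ for some normalized initial state.
Since $e^{-\pi/2}/2>1/10$, Proposition~\ref{p:time} with $w=1/\tau$ gives an
energy $E$ and a normalized $\bsxi\in\Hneq$ such that
\begin{equation}
\bigl\langle\bsxi,\,e^{-\pi\tau^2(\hH-E)^2/h^2}\,\bsxi\bigr\rangle>\frac{1}{10}.
\end{equation}
Thus a slowly relaxing system must have a state in $\Hneq$ with a fixed fraction
of its weight in an energy window of width of order $h/\tau$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
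\section{Two propositions and the proof of Theorem~\protect\ref{t:main}}
\label{s:proof}
In this section we state the two propositions and deduce the theorem from them.
They are proved in section~\ref{s:props}.

From now on we measure energy in units of $\tbeta^{-1}$ and time in units of
$\tauB$.
Then
\begin{equation}
\bsphi(t)=e^{-2\pi i\hH t}\bsphi(0),\qquad \rho(E)\le D,\qquad \eta=D^{-\kappa}.
\end{equation}
Integrals without limits are over $\mathbb{R}$.
For a width $w>0$, define a Gaussian and the corresponding energy filter by
\begin{equation}
f(x):=\frac{1}{w}\,e^{-\pi x^2/w^2},\qquad \hF_E:=f(\hH-E).
\end{equation}
The function $f$ is a probability density with $\sup f=1/w$ and
$\sup|f'|=\sqrt{2\pi/e}\,w^{-2}\le1.6\,w^{-2}$.
Applying \eqref{e:sumtoint} and \eqref{e:rho} to $f(\,\cdot-E)$, we get
\begin{equation}
\frac{\tr[\hF_E]}{D}\le1+\frac{1.6\,\eta}{w^2},\qquad \|\hF_E\|\le\frac{1}{w}
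\qquad(E\in\mathbb{R}).
\label{e:trF}
\end{equation}
This is our only use of the density of states.

The first proposition is deterministic.
The norm $\|\hP\hF_E\hP\|$ appearing in it is the largest value of the smoothed
energy density $\sbkt{\bsxi,\hF_E\,\bsxi}$ among unit vectors $\bsxi$ in the range
of $\hP$.

\begin{proposition}
\label{p:time}
For any orthogonal projection $\hP$ on $\calH$, any $w,\tau>0$, and any normalized
$\bsphi(0)$,
\begin{equation}
\int_0^\tau dt\,\sbkt{\bsphi(t),\hP\,\bsphi(t)}
\le e^{\pi w^2\tau^2/2}\,\max_{1\le\alpha\le D}
\int dE\,f(E_\alpha-E)\,\|\hP\hF_E\hP\|.
\label{e:time}
\end{equation}
\end{proposition}

The second involves no dynamics.

\begin{proposition}
\label{p:moment}
For any fixed positive semi-definite operator $\hF$ on $\calH$ and any integer
$n\ge1$,
\begin{equation}
\Av\bigl[\|\Prnd\hF\Prnd\|^n\bigr]
\le\binom{n+d-1}{d-1}\biggl(\frac{\tr[\hF]+(n-1)\|\hF\|}{D}\biggr)^n.
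\label{e:moment}
\end{equation}
\end{proposition}

\bigno
{\em Proof of Theorem~\ref{t:main}, given Propositions~\ref{p:time} and
\ref{p:moment}:}\/
Let
\begin{equation}
Z(\tau):=\max_{\|\bsphi(0)\|=1}\int_0^\tau dt\,\sbkt{\bsphi(t),\Prnd\,\bsphi(t)}.
\end{equation}
Raise \eqref{e:time} to the $n$-th power, bound the maximum over $\alpha$ by the
sum, and apply Jensen's inequality to the probability density
$E\mapsto f(E_\alpha-E)$.
With \eqref{e:moment}, \eqref{e:trF}, and $1+x\le e^x$, this gives
\begin{align}
\Av\bigl[Z(\tau)^n\bigr]
&\le e^{n\pi w^2\tau^2/2}\suma\int dE\,f(E_\alpha-E)\,
\Av\bigl[\|\Prnd\hF_E\Prnd\|^n\bigr]
\notag\\
&\le D\binom{n+d-1}{d-1}e^{nR},
\label{e:master}
\end{align}
where
\begin{equation}
R:=\frac{\pi w^2\tau^2}{2}+\frac{1.6\,\eta}{w^2}+\frac{n-1}{wD}.
\label{e:R}
\end{equation}

It remains to choose $w$ and $n$.
Put $a:=D^{-\kappa/5}\le1/4$ and $\delta:=(d/D)^{1/4}$, so that $\eta=a^5$.
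Since $Z(\tau)$ is nondecreasing in $\tau$, it is enough to prove
$Z(\tau)\le(1+2a)(1+\varepsilon)$, with the stated probability, for the single
time $\tau=\min\{1/a,1/\delta\}$.
Condition \eqref{e:cond} implies
\begin{equation}
\log(1+\varepsilon)>2^{-1/4}\,\delta\,\log(2e^3D^{5/4})>\delta\,(3+\log D),
\label{e:eps}
\end{equation}
because $2^{1/4}<1.2$ and $\log2>0.6$.
If $\delta\ge1/2$, then $Z(\tau)\le\tau\le2<1+\varepsilon$ for every subspace.
We may therefore assume $\delta<1/2$, and we take
\begin{equation}
w^2:=\frac{a^3}{2}+\delta^4,\qquad n:=\Bigl\lceil\frac{2d}{\delta}\Bigr\rceil.
\end{equation}
Then $n-1\le2\delta^3D$.
In particular $n+d-1\le(2\delta^3+\delta^4)D\le D$, so the binomial coefficient in
\eqref{e:master} is at most $D^{d-1}$.
The three terms of \eqref{e:R} are bounded as
\begin{equation}
R\le\frac{\pi}{2}\Bigl(\frac{a}{2}+\delta^2\Bigr)+3.2\,a^2+2\delta
\le1.6\,a+3\delta\le\log(1+2a)+3\delta.
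\label{e:Rbound}
\end{equation}
The last step holds for $0\le a\le1/4$ by concavity, as $\log(3/2)>0.4$.
Markov's inequality, together with \eqref{e:master}, \eqref{e:Rbound}, and
\eqref{e:eps}, now yields
\begin{equation}
\prob\bigl[Z(\tau)>(1+2a)(1+\varepsilon)\bigr]
\le D^d\Bigl(\frac{e^{3\delta}}{1+\varepsilon}\Bigr)^n
<D^{d-\delta n}\le D^{-d}.
\end{equation}
This proves the theorem.\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of the propositions}
\label{s:props}

\subsection{Proof of Proposition~\protect\ref{p:time}}
Write the state at the midpoint of the time interval as
$\bsphi:=\bsphi(\tau/2)=\suma c_\alpha\bspsi_\alpha$, and consider the
$\calH$-valued function
\begin{equation}
\bsu(t):=e^{-\pi w^2t^2}\,\hP\,\bsphi(t+\tau/2)
=e^{-\pi w^2t^2}\,\hP\,e^{-2\pi i\hH t}\bsphi.
\end{equation}
Since $\int dt\,e^{-\pi w^2t^2}e^{-2\pi ixt}=f(x)$, its Fourier transform is
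$\int dt\,e^{2\pi iEt}\bsu(t)=\hP\hF_E\,\bsphi$.
Restricting to $|t|\le\tau/2$ and using Plancherel's theorem, we find
\begin{equation}
e^{-\pi w^2\tau^2/2}\int_0^\tau dt\,\|\hP\bsphi(t)\|^2
\le\int dt\,\|\bsu(t)\|^2=\int dE\,\|\hP\hF_E\,\bsphi\|^2.
\label{e:Plancherel}
\end{equation}
Splitting $\hF_E$ into two square roots gives
\begin{equation}
\|\hP\hF_E\,\bsphi\|^2\le\|\hP\hF_E^{1/2}\|^2\,\|\hF_E^{1/2}\bsphi\|^2
=\|\hP\hF_E\hP\|\suma|c_\alpha|^2f(E_\alpha-E).
\end{equation}
Insert this in \eqref{e:Plancherel} and use $\suma|c_\alpha|^2=1$ to obtain
\eqref{e:time}.\qedm

\subsection{Proof of Proposition~\protect\ref{p:moment}}
We need a standard fact about one random vector, which we prove below.

\begin{lemma}
\label{l:vector}
Let $\bsxi$ be uniform on the unit sphere of $\mathbb{C}^m$, and let $\hF$ be
positive semi-definite on $\mathbb{C}^m$.
For any integer $n\ge1$,
\begin{equation}
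\Av\bigl[\sbkt{\bsxi,\hF\bsxi}^n\bigr]
\le\prod_{k=0}^{n-1}\frac{\tr[\hF]+k\|\hF\|}{m+k},
\label{e:vector}
\end{equation}
with equality if $\hF$ is an orthogonal projection.
\end{lemma}

\noindent
{\em Proof of Proposition~\ref{p:moment}, given Lemma~\ref{l:vector}:}\/
Let $\bszeta$ be uniform on the unit sphere of the span of
$\bspsi_1,\ldots,\bspsi_d$ and independent of $\hU$, and put $\bsxi:=\hU\bszeta$.
For fixed $\hU$, the vector $\bsxi$ is uniform on the unit sphere of $\Hrnd$.
Let $\bsv\in\Hrnd$ be a normalized eigenvector of $\Prnd\hF\Prnd$ for its largest
eigenvalue.
As this operator is positive semi-definite,
\begin{equation}
\sbkt{\bsxi,\hF\bsxi}=\sbkt{\bsxi,\Prnd\hF\Prnd\,\bsxi}
\ge\|\Prnd\hF\Prnd\|\,|\sbkt{\bsv,\bsxi}|^2.
\end{equation}
By the equality case of the lemma, with $m=d$ and the projection onto $\bsv$, the
average of $|\sbkt{\bsv,\bsxi}|^{2n}$ over $\bszeta$ is
$\prod_{k=0}^{n-1}\frac{1+k}{d+k}=\binom{n+d-1}{d-1}^{-1}$.
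Averaging over $\hU$ as well, we get
\begin{equation}
\Av\bigl[\|\Prnd\hF\Prnd\|^n\bigr]
\le\binom{n+d-1}{d-1}\,\Av\bigl[\sbkt{\bsxi,\hF\bsxi}^n\bigr].
\end{equation}
For fixed $\bszeta$, on the other hand, $\bsxi$ is uniform on the unit sphere of
$\calH$.
The lemma with $m=D$ thus gives \eqref{e:moment}.\qedm

\bigno
{\em Proof of Lemma~\ref{l:vector}:}\/
Work in an eigenbasis of $\hF$, with eigenvalues $\lambda_1,\ldots,\lambda_m$.
Let $\bsg$ have independent standard complex Gaussian components.
The variables $X_j:=|g_j|^2$ are independent with density $e^{-x}$ on
$[0,\infty)$.
Put $Y:=\sbkt{\bsg,\hF\bsg}=\sum_j\lambda_jX_j$, so that $\Av[Y]=\tr[\hF]$.
For $k\ge1$, integration by parts in $X_j$ gives
$\Av[X_jY^k]=\Av[Y^k]+k\lambda_j\,\Av[X_jY^{k-1}]$.
Multiply by $\lambda_j$, sum over $j$, and use
$\lambda_j^2\le\|\hF\|\lambda_j$ to get
\begin{equation}
\Av[Y^{k+1}]\le\bigl(\tr[\hF]+k\|\hF\|\bigr)\,\Av[Y^k].
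\end{equation}
Hence $\Av[Y^n]\le\prod_{k=0}^{n-1}(\tr[\hF]+k\|\hF\|)$, with equality for
projections.
The case of the identity reads $\Av[\|\bsg\|^{2n}]=\prod_{k=0}^{n-1}(m+k)$.
Finally, $\bsg/\|\bsg\|$ is uniform on the sphere and independent of $\|\bsg\|$.
So $\Av[Y^n]=\Av[\|\bsg\|^{2n}]\,\Av[\sbkt{\bsxi,\hF\bsxi}^n]$, and
\eqref{e:vector} follows.\qedm

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On longer time intervals}
\label{app:long}
The estimate \eqref{e:master} was derived for all $w,\tau>0$ and $n\ge1$, using
only \eqref{e:sumtoint} and \eqref{e:rho}.
Another choice of parameters gives the following asymptotic statement, which is
not needed for Theorem~\ref{t:main}.

\begin{theorem}
\label{t:long}
Consider a sequence of systems with $D\to\infty$, each satisfying
\eqref{e:sumtoint} and \eqref{e:rho} with the same $\kappa$.
Let $1\le d\le D$ and $\tau>0$ vary along the sequence in such a way that
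\begin{equation}
s:=\frac{\tau}{\tauB}\,\max\Bigl\{D^{-\kappa/2},\,\frac{d+\log D}{D}\Bigr\}\to0.
\end{equation}
Then, for each fixed $\varepsilon>0$, the probability that
\begin{equation}
\frac{1}{\tau}\int_0^\tau dt\,\sbkt{\bsphi(t),\Prnd\,\bsphi(t)}
\le(1+\varepsilon)\,\frac{\tauB}{\tau}
\label{e:long}
\end{equation}
holds for all normalized $\bsphi(0)\in\calH$ tends to one.
\end{theorem}

\noindent
{\em Proof:}\/
In the units of section~\ref{s:proof}, take $w=s^{1/2}/\tau$ and
$n=\lceil s^{-1/4}(d+\log D)\rceil$.
Then $R\le\pi s/2+1.6\,s+s^{1/4}\to0$.
From $\binom{n+d-1}{d-1}\le\binom{n+d}{d}\le\{e(1+n/d)\}^d$ we get
\begin{equation}
\frac{1}{n}\log\biggl[D\binom{n+d-1}{d-1}\biggr]
\le\frac{\log D}{n}+\frac{d}{n}\Bigl\{1+\log\Bigl(1+\frac{n}{d}\Bigr)\Bigr\}\to0.
\end{equation}
Thus \eqref{e:master} gives $\Av[Z(\tau)^n]\le e^{o(n)}$.
Since $n\to\infty$, Markov's inequality shows that
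$\prob[Z(\tau)>1+\varepsilon]\to0$.\qedm

\bigno
{\em Remark:}\/
Averaged over an orthonormal basis of initial states, the left-hand side of
\eqref{e:long} equals $d/D$.
So once $\tau/\tauB>(1+\varepsilon)D/d$, every subspace has an initial state that
violates \eqref{e:long}.
For $d\ge D^{1-\kappa/2}$, Theorem~\ref{t:long} covers all $\tau/\tauB=o(D/d)$, and
the scale $D/d$ is therefore the correct one in this regime.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
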